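# Sharper Bounds on the Cost Complexity of Interactive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, I tighten Hanneke's bounds on the cost of learning from arbitrary priced queries. For PAC learning from a pool, his lower and upper bounds use different quantities, evaluated on about $1/\epsilon$ and $d/\epsilon$ examples respectively, where $d$ is the VC-dimension. The upper bound also carries a factor $d\log(1/\epsilon)$. I first show that one quantity, evaluated on $1/\epsilon$ examples, determines the cost complexity of every sample-based cost function within a factor $O(d\log(1/\epsilon))$, which is optimal for that quantity. I then remove the factor $d$. A second quantity, the *Independent Labeling Cost*, determines the cost complexity of every concept space within logarithmic factors, provided no question is much cheaper than a comparable request to correct proposed labels. This covers arbitrary monotone prices on membership, positive example, equivalence, batch and counting queries, and on unrestricted questions priced by their scope and answer length.

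## 1 Introduction

A student with a limited budget must decide whether to ask many small questions or a few large ones. Can we tell what the best plan will cost without searching through all plans?

Hanneke [1] studied this problem for arbitrary questions with arbitrary costs. For Exact Learning, he showed that his General Identification Cost ($GIC$) determines the cost complexity within a factor $\log_2|\mathcal C|$. For PAC learning from a pool of unlabeled examples, he showed that

$$GPIC(\mathcal C,c,\Theta(1/\epsilon),\delta)\le \mathit{CostComplexity}(\mathcal C,c,\epsilon,\delta)\le GIC(\mathcal C,c,\tilde\Theta(d/\epsilon))\,\tilde\Theta(d),\tag{1}$$

where $GPIC$ is a relaxation of $GIC$. The two sides of (1) differ in the quantity used, in the number of examples, and by the final factor $d$.

I address all three differences. The first two can be eliminated for every cost function. The third cannot be eliminated while keeping these quantities, because they measure the price of a constant amount of progress and ignore how much progress is needed. My main result therefore uses a new quantity: the price of labeling a set of examples whose labels are uncertain and nearly independent. I show that every learning problem can be solved by labeling polylogarithmically many such sets. Under a condition on prices, every learner must also pay for one of them.

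Section 2 introduces the framework and refines the Exact Learning bound into the form needed later. Section 3 contains the main results. It also determines, up to logarithmic factors, the cost complexity of the axis-parallel rectangles considered in [1].

## 2 Active Exact Learning

Let $\mathcal X$ be an instance space, $\mathcal C^*$ the set of all functions $\mathcal X\to\{0,1\}$, and $\mathcal C\subseteq\mathcal C^*$ a concept space containing an unknown target $f$. I identify an answer with the set of functions consistent with it. Thus a *query* $q$ comes with a family of *answers* covering $\mathcal C^*$, and the teacher may return any answer containing $f$. A *cost function* assigns each query a cost $c(q)\in[\alpha,\infty]$, where $\alpha>0$ is fixed. An *oracle* $T$ selects one answer $T(q)$ to each query, and need not be consistent with any concept.

**Definition 2.1** ([1]). *$\mathit{CostComplexity}(\mathcal C,c)$ is the infimum of the worst-case total costs of algorithms that always identify $f$. The General Identification Cost is*

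$$GIC(\mathcal C,c)=\sup_T\ \inf\Big\{\sum_{q\in R}c(q)\ :\ \Big|\mathcal C\cap\bigcap_{q\in R}T(q)\Big|\le1\Big\}.$$

### 2.1 Related Work

The bound $GIC\le\mathit{CostComplexity}\le GIC\log_2|\mathcal C|$ of [1] extends query-counting results of Moshkov [2], Hegedüs [3], and Balcázar, Castro and Guijarro [4]. For unit-cost membership queries, Bshouty and Makhoul [5] replace $GIC$ by a density, and Arunachalam, Gilani and Mande [6] study its fractional relaxation. Measuring progress on pairs of concepts is Dasgupta's idea [7], developed for other forms of interaction by Tosh and Hsu [8]. This section adapts these ideas to arbitrary costs, using the greedy analysis of [1].

### 2.2 Cost Complexity Bounds

An answer *cuts* a pair of distinct concepts if it excludes at least one of them. For a distribution $\nu$ on pairs, let $\mathrm{cut}_\nu(r)$ be the probability that the answer $r$ cuts a pair drawn from $\nu$.

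**Definition 2.2.** *For finite $\mathcal C$, the* General Splitting Cost *is*

$$GSC(\mathcal C,c)=\sup_\nu\ \sup_T\ \inf_q\ \frac{c(q)}{\mathrm{cut}_\nu(T(q))},$$

*where $\nu$ ranges over distributions on pairs of distinct concepts in $\mathcal C$. It is $0$ if $|\mathcal C|=1$.*

**Lemma 2.1.** *If $GSC(\mathcal C,c)<G<\infty$, then for every $\nu$ there is a query $q$ of finite cost such that every answer $r$ to $q$ has $\mathrm{cut}_\nu(r)\ge c(q)/G$.*

*Proof.* Otherwise, select a violating answer to each query of finite cost and any answer to the others. This oracle shows that $GSC(\mathcal C,c)\ge G$. □

**Theorem 2.1.** *For any finite $\mathcal C$ and cost function $c$, we have $GSC(\mathcal C,c)\le GIC(\mathcal C,c)$ and*

$$\mathit{CostComplexity}(\mathcal C,c)\le GSC(\mathcal C,c)\,(1+2\ln|\mathcal C|).$$

*Moreover, if a randomized algorithm always pays at most $t$ and identifies every target with probability at least $1-\delta>1/2$, then $t\ge(1-2\delta)\,GSC(\mathcal C,c)$.*

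*Proof.* If the answers of $T$ to a set $R$ leave at most one concept, they cut every pair. Hence $\sum_{q\in R}\mathrm{cut}_\nu(T(q))\ge1$, and some $q\in R$ has ratio at most the total cost of $R$. This proves the first claim.

For the second, let $G>GSC(\mathcal C,c)$. Repeatedly ask the query given by Lemma 2.1, with $\nu$ uniform on the pairs not yet cut. A query that reduces their number from $k$ to $k'$ costs at most

$$G\,\frac{k-k'}{k}\le G\sum_{i=k'+1}^{k}\frac1i.\tag{2}$$

There are fewer than $|\mathcal C|^2$ pairs, so summing proves the claim.

For the third, let $0<G<GSC(\mathcal C,c)$. Choose $\nu$ and $T$ with $c(q)\ge G\,\mathrm{cut}_\nu(T(q))$ for all $q$. Run the algorithm against $T$, stopping if no concept remains consistent. Each query is asked while some concept is consistent, so the total cost is at most $t$. An independent pair $\{h,g\}\sim\nu$ therefore remains uncut with probability at least $1-t/G$.

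For each target, consider a teacher who returns $T(q)$ whenever that answer is valid. If the pair is uncut, the runs for targets $h$ and $g$ coincide, and at least one fails. Thus $2\delta\ge1-t/G$. □

### 2.3 An Example: Yes/No Questions

Suppose every yes/no question about $f$ costs $1$ and all other queries cost $\infty$. A random bipartition of $\mathcal C$ separates each pair with probability $1/2$, so $GSC(\mathcal C,c)\le2$. The cost complexity is $\lceil\log_2|\mathcal C|\rceil$. The logarithm in Theorem 2.1 is therefore necessary. To avoid it, a quantity must account for the amount of information to be bought as well as its price.

## 3 Pool-Based Active PAC Learning

The learner now receives a pool $\mathcal U$ of independent examples from an unknown distribution $\mathcal D$. As in [1], a *sample-based cost function* $c$ specifies a cost function $c_{\mathcal U}$ for every finite $\mathcal U\subseteq\mathcal X$, subject to two conditions:

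- If $c_{\mathcal U}(q)<\infty$, then whether a function belongs to an answer to $q$ depends only on its labels on $\mathcal U$.
- Enlarging $\mathcal U$ never increases a cost.

Write $f(S)$ for the labels of $f$ on $S$. Let $\mathcal C[S]$ contain one concept for each labeling of $S$ realized by $\mathcal C$. Throughout, $\mathcal C$ has VC-dimension $1\le d<\infty$ and satisfies the usual measurability conditions. The letter $K$ denotes universal constants, and entropy $H$ and mutual information $I$ are measured in nats.

**Definition 3.1.** *$\mathit{CostComplexity}(\mathcal C,c,\epsilon,\delta)$ is the infimum of those $t$ for which some algorithm has the following properties. It pays at most $t$ on every pool. For some pool size, and for every $\mathcal D$, target $f\in\mathcal C$ and teacher, it outputs with probability at least $1-\delta$ an $h\in\mathcal C$ with $\mathcal D(h\ne f)\le\epsilon$.*

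I allow the algorithm to toss coins. All lower bounds below hold for such algorithms. The learner in Theorem 3.1 uses no coins, while the one in Theorem 3.2 does.

Let $GSC(\mathcal C,c,n)=\sup_{|S|\le n}GSC(\mathcal C[S],c_S)$ and $n_\epsilon=\lceil1/\epsilon\rceil-1$. The first main result is that, for every sample-based cost function and $\delta<1/2$,

$$(1-2\delta)\,GSC(\mathcal C,c,n_\epsilon)\le\mathit{CostComplexity}(\mathcal C,c,\epsilon,\delta)\le K\,GSC(\mathcal C,c,n_\epsilon)\,d\ln\frac2\epsilon.\tag{3}$$

The second is that, for $\epsilon,\delta\le1/24$,

$$\frac{ILC}{2^{15}\rho}\le\mathit{CostComplexity}(\mathcal C,c,\epsilon,\delta)\le K\cdot ILC\cdot\ln\frac d\epsilon\,\ln^2\frac1\epsilon\,\ln\frac1\delta.\tag{4}$$

Here $ILC$ is the Independent Labeling Cost at scale $\epsilon/64$ (Definition 3.4), and $\rho$ is the *discount* of $c$ (Definition 3.5). The discount is $1$ or polylogarithmic in $d/\epsilon$ for all the query types listed in the abstract.

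### 3.1 Related Work

For arbitrary sample-based costs, (1) is the best earlier result I know. Working with subsamples of about $1/\epsilon$ examples, as I do for (3), goes back to Hanneke [9] for membership queries and to Balcan and Hanneke [10] for richer queries. Both papers count queries rather than cost.

For unit-cost membership queries, Hanneke and Yang [11] give bounds in terms of the star number $\mathfrak s$. Up to logarithms, their lower bound is $d+\min\{\mathfrak s,1/\epsilon\}$ and their upper bound is $\min\{\mathfrak s,d/\epsilon\}$, so these too can differ by a factor $d$. Other query types studied individually include arbitrary yes/no questions [12], comparisons [13] and region queries [14]. I know of no earlier bounds that match within logarithmic factors for every concept space when queries involve many examples and have nonuniform prices.

Several ingredients of (4) have precedents. Correction queries extend the partial equivalence queries of Maass and Turán [15]. Lemma 3.2 is in the spirit of correlation rounding [16]. Setting aside examples whose labels have been inferred is standard (e.g., [13]), and Jiang [17] studies leave-one-out prediction with a confidence threshold. The lower bound uses the classical connection between gambling and entropy [18].

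### 3.2 Cost Complexity Upper Bounds

Let $\mathcal D_{\mathcal U}$ be the empirical distribution of $\mathcal U$. I use two standard facts [19].

*Sauer's Lemma.* We have $|\mathcal C[S]|\le(|S|+1)^d$. Also $|\mathcal C[S]|\le(en/d)^d$ whenever $n\ge\max\{|S|,d\}$.

*Uniform convergence.* Suppose $\mathcal U$ consists of at least $K\zeta^{-2}(d\ln(2/\zeta)+\ln(2/\delta))$ independent draws from $\mathcal D$. Then with probability at least $1-\delta$, all $h,g\in\mathcal C$ satisfy $|\mathcal D_{\mathcal U}(h\ne g)-\mathcal D(h\ne g)|\le\zeta$. In this event, call $\mathcal U$ *$\zeta$-accurate* for $\mathcal D$.

**Theorem 3.1.** *For any sample-based cost function $c$ and $\epsilon,\delta\in(0,1)$,*

$$\mathit{CostComplexity}(\mathcal C,c,\epsilon,\delta)\le K\,GSC(\mathcal C,c,n_\epsilon)\,d\ln(2/\epsilon).$$

*Proof.* Fix a finite $G>GSC(\mathcal C,c,n_\epsilon)$. Take the pool large enough to be $\epsilon/4$-accurate with probability at least $1-\delta$. By uniform convergence applied to $\mathcal D_{\mathcal U}$, some sequence $\mathcal U'$ of $O(d\epsilon^{-2}\ln(2/\epsilon))$ pool examples is $\epsilon/4$-accurate for $\mathcal D_{\mathcal U}$. Sauer's Lemma gives $\ln|\mathcal C[\mathcal U']|=O(d\ln(2/\epsilon))$.

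Let $E$ be the set of pairs in $\mathcal C[\mathcal U']$ that have $\mathcal D_{\mathcal U'}$-distance greater than $\epsilon/2$ and have not yet been cut. Since $n_\epsilon\ge1/(2\epsilon)$, a sample of $n_\epsilon$ points from $\mathcal D_{\mathcal U'}$ distinguishes any such pair with probability at least $1-e^{-1/4}>1/5$. So while $E\neq\varnothing$, some $S\subseteq\mathcal U'$ with $|S|\le n_\epsilon$ distinguishes at least a fifth of $E$.

The uniform distribution on these distinguished pairs induces a distribution on pairs in $\mathcal C[S]$. Ask the query $q$ that Lemma 2.1 provides for it and for $c_S$. The answers to $q$ depend only on labels in $S$, so each cuts at least a fraction $c_S(q)/(5G)\ge c_{\mathcal U}(q)/(5G)$ of $E$.

Repeat until $E$ is empty. As in (2), the total cost is at most $5G(1+2\ln|\mathcal C[\mathcal U']|)$. The representative of $f$ in $\mathcal C[\mathcal U']$ is never excluded. Hence every surviving concept is within $\epsilon/2$ of $f$ under $\mathcal D_{\mathcal U'}$, and within $\epsilon$ under $\mathcal D$ if the pool is accurate. Output any survivor. □

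This can already save a factor $d$ over (1). For sets of size at most $d$ in an infinite domain, with unit-cost membership queries, the growth function $GIC(\mathcal C,c,n)$ equals $n$. So (1) gives $\tilde O(d^2/\epsilon)$, while Theorem 3.1 gives $\tilde O(d/\epsilon)$.

I now turn to (4). A *proposal* is a labeling $a$ of a nonempty finite set $\mathrm{dom}(a)\subseteq\mathcal X$. Its *mistakes* are the points where it differs from $f$. For an integer $j\ge1$, the *correction query* $q_{a,j}$ asks for any $j$ mistakes of $a$, or for the complete list if there are fewer than $j$.

With $j=1$, this is a membership query if the domain is one point, a positive example query if $a\equiv0$, and an equivalence query on $\mathrm{dom}(a)$ in general. With $j=|\mathrm{dom}(a)|$, it labels a whole batch.

**Definition 3.2.** *A* price list *for $c$ is a function $\beta(a,j)\in[\alpha,\infty]$ with two properties. First, $\beta(a',j)\le\beta(a,j)$ whenever $a'$ is a restriction of $a$. Second, if $\beta(a,j)<\infty$, then an answer to $q_{a,j}$ can always be obtained by queries of total cost at most $\beta(a,j)$ under $c_{\mathrm{dom}(a)}$.*

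For a random target $f\sim\pi$, let $b(x)$ be a most likely label of $x$ and let $u_x=\Pr\{f(x)\ne b(x)\}\le1/2$. Let $e_\pi(a)$ be the expected number of mistakes of $a$. I write $u(S)=\sum_{x\in S}u_x$, and likewise for other weights.

**Definition 3.3.** *A finite set $S$ is* $\eta$-independent under $\pi$, *a distribution on $\mathcal C[S]$, if every $x\in S$ satisfies*

$$u_x\ge\eta\qquad\text{and}\qquad I\big(f(x);f(S\setminus\{x\})\big)\le u_x/8.$$

**Definition 3.4.** *A* system of shares *for $(S,\pi)$ is a function $w:S\to[0,\infty)$ such that, for every proposal $a$ with domain in $S$ and every $j\ge 1$,*

$$w(\mathrm{dom}(a))\le\beta(a,j)\Big(1+\frac{e_\pi(a)}j\Big).\tag{5}$$

*The* Independent Labeling Cost *$ILC(\mathcal C,\beta,\eta)$ is the supremum of $w(S)$ over all $\eta$-independent $(S,\pi)$ and all their systems of shares.*

The right side of (5) bounds the expected cost of labeling $\mathrm{dom}(a)$ by correcting $a$ repeatedly. For fixed $(S,\pi)$, maximizing $w(S)$ is a linear program involving only prices and marginal probabilities. No adaptive strategy appears in it.

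**Lemma 3.1.** *If $S$ is $\eta$-independent under $\pi$, then $u(S)\le d\ln(|S|+1)$ and $|S|\le(d/\eta)^2$.*

*Proof.* Since $H(f(x))\ge(2\ln2)u_x$, we have $H(f(x)\mid f(S\setminus\{x\}))\ge u_x$. The chain rule and Sauer's Lemma give

$$\eta|S|\le u(S)\le H(f(S))\le d\ln(|S|+1)\le d\sqrt{|S|}.\qquad\square$$

The next lemma says that a single independent set is informative about every uncertain example.

**Lemma 3.2.** *Let $Y$ be finite, and suppose $u_x\ge\eta$ for all $x\in Y$ under $\pi$. Then some $\eta$-independent $S\subseteq Y$ satisfies $I(f(x);f(S))\ge u_x/8$ for every $x\in Y$.*

*Proof.* Choose $S\subseteq Y$ to maximize

$$\Psi(S)=H(f(S))-\sum_{x\in S}\big(H(f(x))-u_x/8\big).$$

For any $S'$ and $x\notin S'$, we have $\Psi(S'\cup\{x\})-\Psi(S')=u_x/8-I(f(x);f(S'))$. Removing a point from $S$ cannot increase $\Psi$, so $S$ is $\eta$-independent. Adding a point cannot increase $\Psi$, which gives the conclusion for $x\notin S$. For $x\in S$, we have $I(f(x);f(S))=H(f(x))\ge u_x$. □

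Define the *charge* of a list $(a_i,j_i)$ to be $\sum_i\beta(a_i,j_i)(1+k_i/j_i)$, where $k_i$ is the number of mistakes of $a_i$. It depends on the target but not on the teacher's choices.

**Lemma 3.3.** *Let $S\subseteq\mathcal U$ be nonempty and $\eta$-independent under $\pi$, and suppose $ILC(\mathcal C,\beta,\eta)<\infty$. There is a list with expected charge at most $2(1+\ln|S|)\,ILC(\mathcal C,\beta,\eta)$ such that $f(S)$ can be determined at a cost no greater than its charge.*

*Proof.* Give each nonempty $A\subseteq S$ the weight $\inf\beta(a,j)(1+e_\pi(a)/j)$, the infimum being over all $j$ and all proposals with domain $A$. By linear programming duality, the minimum weight of a fractional cover of $S$ equals the maximum of $w(S)$ over systems of shares. Chvátal [20] proved that some cover has weight at most $1+\ln|S|$ times the fractional minimum. For each set in that cover, choose $(a,j)$ within a factor $2$ of the infimum.

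To label $\mathrm{dom}(a)$, obtain an answer to $q_{a,j}$, delete the reported points from the proposal, and repeat. Stop when fewer than $j$ mistakes are reported or the domain is empty. With $k$ mistakes this takes at most $1+k/j$ steps, each costing at most $\beta(a,j)$. □

**Theorem 3.2.** *For any sample-based cost function $c$, price list $\beta$ for $c$, and $\epsilon,\delta\in(0,1/24]$,*

$$\mathit{CostComplexity}(\mathcal C,c,\epsilon,\delta)\le K\,ILC(\mathcal C,\beta,\epsilon/64)\,\ln\frac d\epsilon\,\ln^2\frac1\epsilon\,\ln\frac1\delta.$$

*Proof.* Let $\eta=\epsilon/64$, assume the bound is finite, and fix a pool $\mathcal U$. Set

$$N=\lceil16\ln(e/\eta)\ln(1/\eta)\rceil,\qquad\Lambda=2N\big(1+2\ln(d/\eta)\big)\,ILC(\mathcal C,\beta,\eta).$$

*A known prior.* First suppose $f$ is drawn from a known distribution on $\mathcal C[\mathcal U]$. An example is *active* until the first time its posterior value of $u_x$ is below $\eta$. At that time, permanently assign it its more likely label.

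In each of $N$ rounds, as long as active examples remain, apply Lemma 3.2 to them and to the current posterior. Label the resulting set $S$ by Lemma 3.3, and condition the posterior on $f(S)$ only. At the end, assign arbitrary labels to the examples still active. By Lemmas 3.1 and 3.3, the expected total charge is at most $\Lambda$.

Fix $x\in\mathcal U$. Let $\Phi_i$ be the posterior entropy of $f(x)$ after $i$ rounds if $x$ is still active, and $0$ otherwise. While $x$ is active, $\eta\le\Phi_i\le u_x\ln(e/\eta)$, and the next round reduces this entropy by at least $u_x/8$ in expectation. Therefore

$$\mathbb E\Phi_{i+1}\le\Big(1-\frac1{8\ln(e/\eta)}\Big)\mathbb E\Phi_i.$$

It follows that $\mathbb E\Phi_N\le\eta^2$, so $x$ remains active with probability at most $\eta$. The probability that it becomes inactive with the wrong label is also at most $\eta$. Thus the output labeling $g$ satisfies $\mathbb E\,\mathcal D_{\mathcal U}(g\ne f)\le2\eta$.

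*An arbitrary target.* Consider the game in which one player picks $f\in\mathcal C[\mathcal U]$ and the other picks a procedure of the above form, halting if it sees labels of prior probability zero. The loss is

$$\frac{\mathcal D_{\mathcal U}(g\ne f)}{2\eta}+\frac{\text{total charge}}\Lambda.$$

Against every prior, some procedure has expected loss at most $2$. There are finitely many targets, so the minimax theorem gives a finite mixture of procedures with expected loss at most $3$ for every target.

Run this mixture, aborting with an arbitrary output before any query that would raise the cost above $12\Lambda$. By Markov's inequality, with probability at least $3/4$ it finishes with $\mathcal D_{\mathcal U}(g\ne f)\le24\eta$.

*High confidence.* Perform $\lceil8\ln(2/\delta)\rceil$ independent runs. By Hoeffding's inequality, with probability at least $1-\delta/2$ the target is within $24\eta$ of more than half of the outputs under $\mathcal D_{\mathcal U}$. Return any $h\in\mathcal C$ with this property, or an arbitrary concept if there is none. When the target has the property, some output is close to both $h$ and $f$, so $\mathcal D_{\mathcal U}(h\ne f)\le48\eta=3\epsilon/4$.

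Finally, take the pool large enough to be $\epsilon/4$-accurate with probability at least $1-\delta/2$. The total cost never exceeds $12\Lambda\lceil8\ln(2/\delta)\rceil$. □

### 3.3 An Example: Intersection-Closed Concept Spaces

Suppose the positive sets of $\mathcal C$ are closed under intersection. Suppose also that membership queries in the pool cost at most $\mu$, and positive example queries on subsets of the pool cost at most $\kappa\ge\mu$. Corollary 3.1 of [1] bounds the cost complexity by $\tilde O(\kappa d+\mu d^2)$. The quadratic term turns out to be unnecessary.

Use the following price list. For $a\equiv0$, let $\beta(a,1)=\mu$ if the domain is one point, and $\beta(a,1)=\kappa$ otherwise. All remaining prices are infinite.

**Lemma 3.4.** *In this setting, $ILC(\mathcal C,\beta,\eta)\le K\,d\min\{\kappa,\mu/\eta\}\ln(d/\eta)$ for $\eta\le1/2$.*

*Proof.* Let $S$ be $\eta$-independent under $\pi$, with shares $w$. Lemma 3.1 gives $u(S)=O(d\ln(d/\eta))$. By (5), each $w(x)\le2\mu$, so $w(S)\le2\mu\,u(S)/\eta$. This proves the bound involving $\mu/\eta$.

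For the other bound, split $S$ into $S_0$ and $S_1$ according to the value of $b$. By (5), $w(S_0)\le\kappa(1+u(S))$. It remains to show that $|S_1|=O(d)$.

Call $x$ *removable* if $f(x)=1$ and changing this label alone gives another realizable labeling of $S$. Taking intersections shows that the removable points are shattered, so there are at most $d$ of them.

For $x\in S_1$, let $p=\Pr\{f(x)=0\mid f(S\setminus\{x\})\}$. Writing $\mathrm{KL}$ for the divergence between Bernoulli distributions,

$$u_x/8\ge\mathbb E\,\mathrm{KL}(p\,\|\,u_x)\ge\Pr\{p=0\}\ln\frac1{1-u_x}\ge u_x\Pr\{p=0\}.$$

The point $x$ is removable whenever $f(x)=1$ and $p>0$, which has probability at least $1/2-1/8$. Hence $|S_1|\le8d/3$. □

**Corollary 3.1.** *In this setting, $\mathit{CostComplexity}(\mathcal C,c,\epsilon,\delta)=\tilde O(d\min\{\kappa,\mu/\epsilon\})$.*

*Proof.* Combine Theorem 3.2 with Lemma 3.4. □

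### 3.4 Cost Complexity Lower Bounds

**Theorem 3.3.** *For any sample-based cost function $c$, $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$,*

$$(1-2\delta)\,GSC(\mathcal C,c,n_\epsilon)\le\mathit{CostComplexity}(\mathcal C,c,\epsilon,\delta).$$

*Proof.* Let $\mathcal D$ be uniform on a set $S$ with $|S|\le n_\epsilon<1/\epsilon$. Error at most $\epsilon$ then means that all of $S$ is labeled correctly. Every pool lies in $S$, so $c_S\le c_{\mathcal U}$. Regarding the pool as internal randomness, we obtain a randomized algorithm that identifies targets in $\mathcal C[S]$ under $c_S$. Apply Theorem 2.1. □

This completes (3). Its factor $d\ln(1/\epsilon)$ is necessary, by the packing argument of [12]. Let every yes/no question about the pool cost $1$, so that $GSC\le2$. Let each concept select exactly one point from each of $d$ infinite blocks, and let $\mathcal D$ be uniform on $k=\lfloor1/(2\epsilon)\rfloor$ points from each block.

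Among the $k^d$ concepts selecting these points, each differs in at most $d/2$ blocks from at most $2^dk^{d/2}$ of them. So there are at least $(k/4)^{d/2}$ concepts at pairwise distance greater than $2\epsilon$. Given its pool and coins, an algorithm of cost $t$ has at most $2^t$ outputs. For $\delta\le1/2$, this forces $t\ge\frac d2\log_2\frac k4-1$.

The lower bound in (4) depends on how other queries are priced relative to corrections.

**Definition 3.5.** *Relative to a price list $\beta$, the cost function $c$ has* discount at most $\rho$ on pools of size $m$ *if, whenever $|\mathcal U|\le m$ and $c_{\mathcal U}(q)<\infty$, one of the following holds for some nonempty $A\subseteq\mathcal U$ and $j\ge1$.*

*(i) For some proposal $a$ on $A$, every answer to $q_{a,j}$ is contained in an answer to $q$, and $\beta(a,j)\le\rho\,c_{\mathcal U}(q)$.*

*(ii) The query $q$ has at most $2^j$ answers, they depend only on the labels of $A$, and $\beta(a,j)\le\rho\,c_{\mathcal U}(q)$ for every proposal $a$ on $A$.*

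In the following examples the prices may be infinite. They are arbitrary except for *monotonicity*: restricting a query to fewer examples never raises its price.

- Correction queries have discount $1$. They include membership, positive and negative example, equivalence and batch queries.
- Suppose every question about $A$ with at most $2^j$ answers is offered at price $p(A,j)$. A list of at most $j$ mistakes takes $j\lceil\log_2(|A|+1)\rceil$ bits, so we may take $\beta(a,j)=\lceil\log_2(|A|+1)\rceil\,p(A,j)$. The discount is $O(\log m)$.
- Asking whether $A$ contains a positive example has discount $O(\log m)$ by (i), since binary search finds such an example.
- Asking for the number of positive examples in $A$ has discount $O(\log^2m)$ by (ii). A count has $O(\log m)$ bits, and $O(\log m)$ counts locate each mistake.

These families may be combined by taking the pointwise minimum of their price lists. The discount is then at most the largest individual discount.

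**Theorem 3.4.** *Let $\epsilon,\delta\in(0,1/24]$ and $\eta=\epsilon/64$. If $c$ has discount at most $\rho$ on pools of size $(d/\eta)^2$ relative to $\beta$, then*

$$\frac{ILC(\mathcal C,\beta,\eta)}{2^{15}\rho}\le\mathit{CostComplexity}(\mathcal C,c,\epsilon,\delta).$$

*Proof.* Fix an $\eta$-independent $(S,\pi)$ with shares $w$, and a successful learner that pays at most $t$. Deleting points preserves independence, so assume $w>0$. Let $y_x=w(x)/u_x$. I show that a gambler watching a cheap learner could win more by betting on labels than their near independence permits.

*Step 1: the learning problem.* Let $v_x=\max\{u_x,8\epsilon\}$ and $L=8\epsilon/\eta=512$. Then $v_x\le1/2$ and $v_x\le Lu_x$.

Draw $f\sim\pi$ and form a random set $W\subseteq S$ as follows. Keep $x$ if $f(x)\ne b(x)$. Otherwise keep it, independently, with probability $\frac{u_x(1-v_x)}{v_x(1-u_x)}$. Then

$$\Pr\{x\in W\}=u_x/v_x,\qquad\Pr\{f(x)\ne b(x)\mid x\in W\}=v_x.$$

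Let $Q_x$ be the distribution of $f(x)$ given $x\in W$. If $W\ne\varnothing$, run the learner on the distribution proportional to $y$ on $W$. Let $\omega$ denote its pool and coins. Given $W$, these are independent of $f$.

Each query asked has $c_S(q)\le c_{\mathcal U}(q)<\infty$. By Lemma 3.1, Definition 3.5 applies to the pool $S$. Use it to fix a type and parameters $A,a,j$ for each such query, taking $a=b|_A$ for type (ii).

Let $e_x=\Pr_\pi\{f(x)\ne a(x)\}$, and sort $A$ by decreasing $w(x)/e_x$. Let $A^\circ$ be the shortest prefix with $e(A^\circ)\ge j$, or all of $A$ if there is none. Then $e(A^\circ)\le2j$. By (5), monotonicity of $\beta$, and the sorting,

$$w(A^\circ)\le3\beta(a,j),\qquad\frac{w(x)}{e_x}\le\frac{3\beta(a,j)}j\quad\text{for }x\in A\setminus A^\circ.\tag{6}$$

The teacher answers a type (i) query by a fixed function of the first $j$ mistakes in this order, or of all mistakes if there are fewer. The teacher answers a type (ii) query by a fixed function of $f(A)$.

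*Step 2: the bets.* The gambler knows $W$, and hence all labels outside $W$. She reads each label in $W$ exactly once. Just before reading $x$, she chooses a distribution $M_x$ on its label. She may *pass*, taking $M_x=Q_x$, or *bet* on a label by moving probability $v_x/2$ toward it. Her gain and shortfall are

$$G_x=\ln\frac{M_x(f(x))}{Q_x(f(x))},\qquad s_x=\frac{v_x}2-G_x.$$

Since $v_x\le1/2$, the possibilities are as follows.

| Action and outcome | Gain $G_x$ | Shortfall $s_x$ at most |
|---|---|---|
| Pass | $0$ | $v_x/2$ |
| Correct bet on $b(x)$ | $\ln\frac{1-v_x/2}{1-v_x}$ | $0$ |
| Correct bet against $b(x)$ | $\ln\frac32$ | $0$ |
| Wrong bet on $b(x)$ | $-\ln2$ | $1$ |
| Wrong bet against $b(x)$ | $\ln\frac{1-3v_x/2}{1-v_x}$ | $2v_x$ |

In particular, a pass has $y_xs_x\le Lw(x)/2$, and a wrong bet on $a(x)$ has $y_xs_x\le2Lw(x)/e_x$.

When the learner asks a query, the gambler first reads the unknown labels in $A^\circ$, passing on each. What she does next depends on the type.

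- For type (i), she continues through $A$ in order, betting on $a(x)$ at each unknown label. She stops once the prefix examined contains at least $j$ mistakes or $A$ is exhausted.
- For type (ii), she reads nothing more and incurs a *penalty* of $(j\ln2)\max_{x\in A\setminus A^\circ}y_x$, taken to be zero if $A=A^\circ$.

When the learner outputs $h$, she reads all remaining labels, betting on $h(x)$. Define

$$\Gamma=\sum_{x\in W}y_xG_x-(\text{sum of penalties}).$$

*Step 3: a cheap learner makes $\Gamma$ large.* We have $\mathbb E\sum_{x\in W}y_xv_x/2=w(S)/2$. From this we must subtract the weighted shortfalls $y_xs_x$ and the penalties.

Consider one query. By (6), its passes contribute at most $\frac32L\beta(a,j)$. For type (i), there are at most $j$ wrong bets, which together contribute at most $6L\beta(a,j)$. For type (ii), $y_x=w(x)/e_x$, so the penalty is at most $3\beta(a,j)$. All the queries together therefore contribute at most $8L\rho t$.

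Now consider the final bets. If the learner succeeds, they contribute at most $\epsilon\,y(W)$, because every shortfall is at most $1$. Moreover,

$$\epsilon\,\mathbb E\,y(W)=\epsilon\sum_{x\in S}\frac{w(x)}{v_x}\le\frac{w(S)}8.$$

If the learner fails, they contribute at most $\sum_{x\in W}y_x(\mathbf 1[f(x)\ne b(x)]+2v_x)$. This is a function of $(f,W)$ with mean $3w(S)$. Given $(f,W)$, failure has probability at most $\delta$, so its expected contribution is at most $3\delta w(S)\le w(S)/8$. Hence

$$\mathbb E\Gamma\ge w(S)/4-8L\rho t.\tag{7}$$

*Step 4: independence makes $\Gamma$ small.* Fix $\tau\ge0$ and let $B=\{x\in S:y_x>\tau\}$. Let $J$ be the sum of $j$ over those type (ii) queries asked for which $A\setminus A^\circ$ meets $B$. I claim that

$$\mathbb E\Big[\sum_{x\in B\cap W}G_x-J\ln2\Big]\le\frac{u(B)}8.\tag{8}$$

Condition on $Z=(W,f(S\setminus B),\omega)$. The entire run is then a function of $f(B)$, and so is

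$$M(f(B))=2^{-J}\prod_{x\in B\cap W}M_x(f(x)).$$

These numbers sum to at most $1$ over the possible values of $f(B)$. To see this, simulate the run from $Z$ alone. Draw each label in $B\cap W$ from $M_x$ when it is read, and guess the answer to each query counted in $J$ uniformly at random. Every other answer is determined by $Z$ and the labels read. The simulation reproduces the real run for a given value of $f(B)$, including its labels, with probability at least $M(f(B))$. These events are disjoint for different values.

Gibbs' inequality now gives

$$\mathbb E\ln M(f(B))\le-H(f(B)\mid Z)=-H\big(f(B)\mid W,f(S\setminus B)\big).$$

Let $\sigma_x=\mathbf 1[x\in W]$. Since $\sigma_x=0$ determines $f(x)$, we have $-\mathbb E[\sigma_x\ln Q_x(f(x))]=H(f(x)\mid\sigma_x)$. By the chain rule, the left side of (8) is therefore at most

$$\sum_{x\in B}\Big(H(f(x)\mid\sigma_x)-H\big(f(x)\mid W,f(S\setminus\{x\})\big)\Big).$$

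Given $f(S\setminus\{x\})$, the indicators $\sigma_{x'}$ for $x'\ne x$ are independent of $(f(x),\sigma_x)$. So the summand equals $I(f(x);f(S\setminus\{x\})\mid\sigma_x)$. Since $\sigma_x$ is generated from $f(x)$ alone, this is at most

$$I\big(f(x),\sigma_x\,;f(S\setminus\{x\})\big)=I\big(f(x);f(S\setminus\{x\})\big)\le u_x/8.$$

This proves (8).

Integrate (8) over $\tau\ge0$. The left side becomes $\mathbb E\Gamma$, and the right side becomes $\sum_xy_xu_x/8=w(S)/8$. Together with (7), this yields $t\ge w(S)/(64L\rho)=w(S)/(2^{15}\rho)$. □

This completes (4). It also shows that Corollary 3.1 is tight for rectangles, for which [1] gives $\tilde O(\kappa n+\mu n^2)$.

**Corollary 3.2.** *Let $\mathcal C$ be the axis-parallel rectangles in $\mathbb R^n$, $n\ge2$. Suppose membership queries cost $\mu$, positive example queries on larger subsets of the pool cost $\kappa\ge\mu$, and all other queries cost $\infty$. For $\epsilon,\delta\le1/24$, the cost complexity is $\tilde\Theta(n\min\{\kappa,\mu/\epsilon\})$.*

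*Proof.* The upper bound is Corollary 3.1 with $d=2n$.

For the lower bound, let $\ell=\lfloor\min\{\kappa/\mu,1/\epsilon\}\rfloor$. In each of $\lfloor n/2\rfloor$ disjoint pairs of coordinates, place a block of points $(k,\ell+1-k)$, $1\le k\le\ell$, with all other coordinates zero. A rectangle with a corner at the origin can select any one point, or none, from each block.

Independently in each block, select a uniformly random point with probability $1/16$, and otherwise none. Every point has $u_x=u=1/(16\ell)\ge\epsilon/64$. Given the other labels, its probability $p$ of being positive is $0$ with probability $z=(\ell-1)u\le1/16$, and is $u/(1-z)$ otherwise. Bounding KL divergence by $\chi^2$ divergence,

$$I\big(f(x);f(S\setminus\{x\})\big)\le\frac{\mathrm{Var}(p)}{u(1-u)}=\frac{uz}{(1-z)(1-u)}\le\frac u8.$$

The constant shares $w(x)=\mu/16$ satisfy (5) for the price list of Section 3.3, since $\mu/16\le\kappa u$. The discount is $1$, so Theorem 3.4 gives $\Omega(n\ell\mu)$. □

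The same arguments apply to Exact Learning. For the hardest restriction of a concept space, they replace the gap $\log_2|\mathcal C|$, which may be as large as $|\mathcal X|$, by $O(\rho\log^3|\mathcal X|)$.

**Corollary 3.3.** *Let $|\mathcal X|=n<\infty$, and let $c$ have discount at most $\rho$ on all pools relative to $\beta$. Let $R$ be the maximum over $S\subseteq\mathcal X$ of the infimal cost of identifying $f(S)$ under $c_S$ with probability at least $23/24$. With $\eta=1/(1536n)$,*

$$\frac{ILC(\mathcal C,\beta,\eta)}{2^{15}\rho}\le R\le K\,ILC(\mathcal C,\beta,\eta)\ln^3(2n).$$

*Proof.* Take $\epsilon=1/(24n)$ and $\delta=1/24$. For the upper bound, run the procedure of Theorem 3.2 on the pool $S$. Empirical error at most $\epsilon$ then means that every label is correct. For the lower bound, repeat the proof of Theorem 3.4 using an algorithm that identifies $f(W)$ under $c_W$. □

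## 4 Discussion and Open Problems

The two main results have different scopes. Inequality (3) holds for every sample-based cost function, and its gap cannot be reduced without changing the quantity. In (4) the VC-dimension enters the gap only through logarithms and the discount, so the result is sharp only when the discount is small. I do not know whether a similarly explicit quantity can remove the factor $d$ for all cost functions.

One consequence of (4) is that corrections are nearly universal among queries. Fix a monotone price list for correction queries. Now add every $j$-bit question about every set $A$, priced at the highest price of $j$ corrections on $A$. The price list remains valid and the discount remains $1$. So for every concept space, the added questions lower the cost complexity by at most a polylogarithmic factor.

I have not tried to optimize the logarithms in (4). One comes from rounding a fractional cover, two from the number of rounds, and one from amplifying confidence. It would be interesting to know how many are necessary. The learners here also use unlimited computation, and both the agnostic setting and the target-dependent costs proposed in [1] lie outside these results.
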